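\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\loss{\mathcal L}
\def\pa{\mathrm{pa}}
\def\an{\mathrm{an}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{\bf Ancestral Discovery with Generalized Linear Models
through One Comparison Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of the super-graph reconstruction theorem of
Wang, Shen, and Pan. The theorem says that a difference-of-convex algorithm
solves an $\ell_0$-constrained generalized linear regression globally in
logarithmically many iterations, and that peeling the solutions recovers all
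ancestral relationships of a causal graph. We deduce both termination and
global optimality from one deterministic inequality, and control the oracle
estimator through an explicit linear statistic. Bernstein's inequality is the
only outside result used. The tuning ranges and iteration count are unchanged,
and the error probability is smaller. Our statement includes a sample size
condition that the original proof needs but does not state; we show that the
theorem is false without one. We also give a counterexample to the companion
theorem on parent-child relationships.
\end{abstract}

\section{Introduction}

Instrumental variables can reveal the causal order of a system even when its
variables share unmeasured confounders. An instrument moves its target and the
target's descendants and leaves everything else alone, so the order is encoded
in the zero pattern of the regressions on the instruments. With many
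instruments, estimating this pattern is a best-subset problem. One then needs
to know that a practical algorithm solves the problem and that the solution has
the right support.

\citet{li2023} provided such a guarantee for Gaussian graphs.
\citet{wang2023}, henceforth WSP, extended it to generalized linear models
(GLMs) with confounders. Their Theorem~1, on which the rest of their theory
rests, is our subject.\footnote{Statement numbers and comments refer to the
arXiv version of October 2023. We have not compared it with the journal
version.} Its proof analyzes the difference-of-convex (DC) iterates by an
induction and a contraction argument, and controls the oracle estimator with two
further lemmas. Global optimality is obtained separately, by bounding Hellinger
distances and invoking a selection theorem of \citet{shen2013}. In related
work, \citet{zhang2013} analyzed the same iteration for least squares, and
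\citet{fan2014,fan2018} treated reweighted $\ell_1$ iterations for more general
losses. Those results concern the computed estimator and do not address its
optimality under an $\ell_0$-constraint.

This article shows that global optimality needs no separate argument. A DC
step minimizes the loss plus an $\ell_1$-penalty outside a set $B$. A sparse
competitor pays no such penalty when $B$ is its own support. Hence one bound,
for all vectors whose penalized loss is at most that of the oracle, covers the
iterates and the competitors alike. In particular,
\begin{enumerate}
\item[(1)] The bound yields termination and global optimality in a few lines
each, without Hellinger distances or the theorem of \citet{shen2013}.
\item[(2)] The score is expanded at a statistic that is linear in the errors.
This removes the preliminary $\ell_2$-rate for the oracle estimator and reduces
the probabilistic work to one union bound.
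\item[(3)] The error probability per node improves from $8q^{-1}n^{-2}$ to
$4q^{-2}n^{-2}$, for $q$ instruments and $n$ observations. Curvature is required
only near the true coefficients.
\item[(4)] Counterexamples show that WSP's Theorem~1 needs a sample size
condition, and that their Theorem~2 fails for binary outcomes.
\end{enumerate}

Several ingredients are borrowed. Comparing the iterates with the oracle and
counting misclassified coordinates is the approach of \citet{zhang2013}, which
WSP also follow. \citet{zhangzhang2012} compared the $\ell_0$-penalized least
squares solution with the oracle deterministically. The two oracle conditions
that we verify are of the type in \citet{fan2014}, and local curvature is used
as in \citet{fan2018}. One-step approximations are classical
\citep{bickel1975}. The peeling argument adapts Propositions~5 and~7 of
\citet{li2023}.

Section~2 describes the model and Section~3 the algorithms. Section~4 states
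the results, and Section~5 discusses them. The Appendix holds two examples and
the proofs.

\section{Structural Models with Instruments}

Consider primary variables $Y_1,\ldots,Y_p$ on a directed acyclic graph,
instruments $X=(X_1,\ldots,X_q)^\top$, and unobserved confounders
$h=(h_1,\ldots,h_p)$. Write $\pa(j)$ and $\an(j)$ for the parents and ancestors
of node $j$. The law of $Y$ given $(X,h)$ is the product over $j$ of the laws
of $Y_j$ given $(Y_{\pa(j)},X,h_j)$. Each factor is a GLM with
\begin{equation}\label{model}
\E[Y_j\mid Y_{\pa(j)},X,h_j]
=\varphi_j\big(U_{\pa(j),j}^\top Y_{\pa(j)}+W_{\bullet j}^\top X+h_j\big),
\end{equation}
where the inverse link $\varphi_j=A_j'$ is the strictly increasing derivative
of a cumulant function. We say that $X_l$ \emph{intervenes on} $Y_j$ if
$W_{lj}\neq0$, and that it is a \emph{valid instrument} of $Y_j$ if it
intervenes on $Y_j$ alone. The target is the super-graph
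$\mathcal S^0=\{(k,j):k\in\an(j)\}$.

\begin{assumption}[Instruments]\label{a:iv}
(A) If $X_l$ intervenes on a parent of $Y_j$, then
$\Cov(Y_j,X_l\mid X_{-l})\neq0$. (B) Every $Y_j$ has a valid instrument.
(C) $X$ and $h$ are independent.
\end{assumption}
This is WSP's Assumption~1 without the majority rule, which we do not need.
Part (B) implies $p\le q$.

\section{Method}

This section recalls the method of WSP and fixes how we read it.

\subsection{Nodewise Regressions}

WSP's fidelity model is
\begin{equation}\label{fidelity}
\E[Y_j\mid X=x]=\varphi_j(x^\top V^0_{\bullet j}),\qquad j=1,\ldots,p.
\end{equation}
As in their proofs, it is taken to hold identically in $x$. Given $n$
independent observations, we also write $X$ for the $n\times q$ design matrix,
with rows $X_{i\bullet}$ and columns $x_l$. The $j$th regression is
\begin{equation}\label{l0}
\min_{\|v\|_0\le K_j}\loss_j(v),\qquad
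\loss_j(v)=\frac1n\sum_{i=1}^n
\big\{A_j(X_{i\bullet}^\top v)-Y_{ij}X_{i\bullet}^\top v\big\}.
\end{equation}
For tuning parameters $\gamma_j,\tau_j>0$ and $B\subseteq\{1,\ldots,q\}$, let
\[
F_B(v)=\loss_j(v)+\gamma_j\tau_j\|v_{B^c}\|_1 .
\]

\noindent{\bf Algorithm 1 (DC algorithm).}
\begin{enumerate}
\item Start from any $v^{[0]}$ with $\|v^{[0]}\|_0\le K_j$. Write
$B_t=\{l:|v^{[t]}_l|>\tau_j\}$.
\item For $t=1,2,\ldots$, let $v^{[t]}$ be a minimizer of $F_{B_{t-1}}$.
\item Stop when $B_t=B_{t-1}$, and set $\widetilde V_{\bullet j}=v^{[t]}$.
\item Keep the coordinates of $\widetilde V_{\bullet j}$ whose magnitude
exceeds the $(K_j+1)$th largest (zero if $K_j=q$). Minimize $\loss_j$ over
these coordinates to obtain $\widehat V_{\bullet j}$.
\end{enumerate}

Remark: WSP's pseudocode passes on the iterate of least loss, whereas their
proof passes on the last iterate. We follow the proof, because the iterate of
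least loss can be infeasible (Appendix~\ref{ex:iterate}). On the event of
Theorem~\ref{main}, the last iterate is also the feasible iterate of least loss.

\subsection{From Regression Supports to Ancestors}

\noindent{\bf Algorithm 2 (Peeling).} Starting from $\widehat V$, repeat
Steps 1--3 until no column remains.
\begin{enumerate}
\item In the current matrix, select the rows of smallest positive
$\ell_0$-norm. Assign each to the column of its largest absolute entry.
\item For each column $k$ that receives a row and each column $j$ deleted
earlier, record $(k,j)$ if $\widehat V_{lj}\neq0$ for every row $l$ assigned
to $k$.
\item Delete the selected rows and the columns that received them.
\end{enumerate}
Return the transitive closure $\widehat{\mathcal S}$ of the recorded pairs.

Remark: WSP leave the quantifier in Step~2 implicit. ``Every'' is the rule of
\citet{li2023}, and ``some'' would be incorrect (Appendix~\ref{ex:peel}).

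\begin{proposition}[Exact peeling]\label{peel}
Under Assumption~\ref{a:iv} and \eqref{fidelity}, if $\widehat V$ and $V^0$
have the same support, then $\widehat{\mathcal S}=\mathcal S^0$.
\end{proposition}

\subsection{From Ancestors to Parents}\label{s:dri}

WSP's second stage visits the nodes in causal order. It fits a GLM of $Y_j$ on
its instruments, its ancestors, and its ancestors' residuals $\widehat h_k$
(response minus fitted mean). At most $K_j$ ancestors and $K_j'$ residuals may
have nonzero coefficients, and the selected ancestors are declared parents.
This stage enters only Proposition~\ref{p:dri} below.

\section{Theory}

This section states the reconstruction theorem and then two limits on what can
be proved. Let $S_j^0$ be the support of $V^0_{\bullet j}$, $K_j^0=|S_j^0|$, and
\[
\delta=\sqrt{(\log q+\log n)/n}.
\]
Let $\mathcal C$ be the cone of all $\Delta\in\mathbb R^q$ such that
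$\|\Delta_{J^c}\|_1\le3\|\Delta_J\|_1$ for some $J$ with $|J|\le2\max_jK_j^0$.
For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. The next four
assumptions correspond to Assumptions~3--6 of WSP. They are imposed for every
$j$, conditionally on the design.

\begin{assumption}[GLM residuals]\label{a:res}
$|A_j''|\le L_1$ and $|A_j'''|\le L_2$. The errors
$\xi_{ij}=Y_{ij}-\varphi_j(X_{i\bullet}^\top V^0_{\bullet j})$ are centered
and sub-exponential: $\E e^{s\xi_{ij}}\le e^{M^2s^2/2}$ for $|s|\le1/M$.
\end{assumption}

\begin{assumption}[Restricted strong convexity]\label{a:rsc}
For some $m>0$, $\Delta^\top\nabla^2\loss_j(v)\Delta\ge m\|\Delta\|_2^2$ whenever
$\Delta\in\mathcal C$ and
$\|v-V^0_{\bullet j}\|_2\le0.4\|V^0_{\bullet j}\|_2$.
\end{assumption}
WSP require this inequality on the box with corners
$V^0_{\bullet j}\pm\Delta$, for $\Delta\in\mathcal C$ of any size. By scaling
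and continuity, their condition implies ours.

\begin{assumption}[Bounded design]\label{a:bd}
With $S=S_j^0$ and
$D=\mathrm{diag}\{A_j''(X_{i\bullet}^\top V^0_{\bullet j})\}_{i=1}^n$,
\[
\|X\|_\infty\le c_1,\quad \|V^0_{\bullet j}\|_2\le C_1,\quad
\|(X_S^\top DX_S/n)^{-1}X_S^\top\|_\infty\le c_2,\quad
X_S^\top X_S/n\preceq c_0I.
\]
\end{assumption}

\begin{assumption}[Signal strength]\label{a:sig}
$\min_{l\in S_j^0}|V^0_{lj}|\ge100Mc_2\delta$.
\end{assumption}

In a GLM, $\Var(\xi_{ij})$ is proportional to $D_{ii}$. WSP's proof treats
$\loss_j$ as the true negative log-likelihood, so we include this relation in
the fidelity model. The last sentence of the theorem dispenses with it.

\begin{theorem}[Reconstruction of the super-graph]\label{main}
There is a constant $C$, depending only on $(M,m,L_1,c_0,c_1,c_2,C_1)$, with
the following property. Suppose that Assumptions~\ref{a:iv}--\ref{a:sig} hold
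and that, for every $j$,
\begin{enumerate}
\item[(1)] (Computation) $8Mc_1\delta/\tau_j\le\gamma_j\le m/6$;
\item[(2)] (Tuning)
$8Mc_2\delta\le\tau_j\le0.4\min_{l\in S_j^0}|V^0_{lj}|$ and $K_j=K_j^0$;
\item[(3)] (Sample size)
$C\big(\sqrt{K_j^0}+L_2K_j^0\big)\delta^2\le\gamma_j\tau_j$.
\end{enumerate}
Then, for each $j$, with probability at least $1-4q^{-2}n^{-2}$, Algorithm~1
stops within $1+\lceil\log(2K_j^0)/\log4\rceil$ iterations, and
$\widetilde V_{\bullet j}=\widehat V_{\bullet j}$ is the unique global
minimizer of \eqref{l0} and has support $S_j^0$. Consequently,
\[
\P(\widehat{\mathcal S}\neq\mathcal S^0)\le4pq^{-2}n^{-2}\to0
\qquad\text{as }n\to\infty.
\]
If only the mean \eqref{fidelity} is correctly specified, the same holds with
$c_1$ in Condition (1) enlarged to $\kappa c_1$, where
$\kappa=1+\sqrt{c_0L_1/m}$.
\end{theorem}

Conditions (1) and (2) are those of WSP. Condition (3) follows from (1) for
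large $n$ whenever $(K_j^0)^2\log(qn)=o(n)$, and it is not needed in a linear
model with Gaussian errors (see the remark ending Appendix~\ref{pf:main}). It
does not appear in WSP's statement. However, Step~3 of their proof bounds a
multiple of $L_2K_j^0\log(nK_j^0)/n$ by $\gamma_j\tau_j$, and that argument
needs $\log(nq)$ there to reach the stated probability. Our term
$\sqrt{K_j^0}$ replaces a further entrywise bound, their $c_3$, which is not
among their assumptions. The next result shows that Condition (3) cannot be
deleted, whatever algorithm is used.

\begin{proposition}[A sample size condition is needed]\label{p:size}
There are correctly specified models with $p=2$ and $n\to\infty$ that satisfy
Assumptions~\ref{a:iv}--\ref{a:sig} with fixed constants, with
$\nabla^2\loss_j\succeq I$ everywhere, and Conditions (1)--(2), for which the
following holds. With probability at least $0.02-o(1)$, peeling any matrix of
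global minimizers of \eqref{l0} returns a wrong super-graph. In these models,
Condition (3) fails only by a factor of order $\log n$.
\end{proposition}

WSP's Theorem~2 asserts that the second stage recovers all edges when
$K_j=|\pa(j)|$ and its regressors satisfy the curvature and boundedness
assumptions. It places no restriction on $K_j'$. For a logistic loss, the
curvature assumption can hold only locally, and in that form the assertion is
false.

\begin{proposition}[Residual inclusion can select a wrong parent]\label{p:dri}
There is a chain of two binary variables and one linear Gaussian node,
satisfying Assumption~\ref{a:iv} with centered, jointly normal confounders, with
the following property. Given the true ancestors and instruments, the
second-stage regressors are bounded and have nonsingular limiting Gram
matrices. Yet with $K_j=|\pa(j)|$ and $K_j'=|\an(j)|$, the second stage selects
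a wrong parent with probability tending to one.
\end{proposition}

\section{Discussion}

Termination of the DC algorithm and optimality of its output have the same
cause. A vector that does as well as the oracle for $F_B$ lies within
$(\tau_j/3)\sqrt{|B\triangle S_j^0|}$ of it, while each selection error costs
at least $\tau_j$ in one coordinate. The response distribution enters only
through two bounds on the oracle itself.

Both counterexamples let a true coefficient cancel a bias. In
Proposition~\ref{p:size}, this is the order $K_j^0/n$ bias of maximum
likelihood, familiar from exponential families of growing dimension
\citep{portnoy1988}. In Proposition~\ref{p:dri}, it is the bias of residual
inclusion with binary exposures, which \citet{basu2017} observed in
simulations. We do not supply a corrected guarantee for the second stage.

\appendix

\section{Illustrative Examples}

\subsection{Choice of Iterate}\label{ex:iterate}

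Take a Gaussian linear model with $q=442$ and coefficients
$v^0=(3,\ldots,3,0)$. Let $\Sigma=X^\top X/n$ have unit diagonal, entries $1/42$
in the rest of its last row and column, and zeros elsewhere. Then $m=1/2$, and
$\tau=1$, $\gamma=1/12$ are admissible for large $n$. From $v^{[0]}=0$, the
first iterate converges in probability to $v^0-\Sigma^{-1}\mathbf 1/12$. Every
entry of this vector exceeds $1$, the last being $19/18$. Thus, with
probability tending to one, $v^{[2]}$ is the unpenalized fit. It has the least
loss of all iterates, but has $442>K^0$ nonzero entries.

\subsection{Peeling Rule}\label{ex:peel}

Let $p=3$, with the single edge $Y_1\to Y_2$. Let $X_k$ be a valid instrument of
$Y_k$ for $k\le3$, and let $X_4$ intervene on $Y_1$ and $Y_3$. The first round
deletes columns $2$ and $3$. The second assigns rows $1$ and $4$ to column $1$.
Since $V^0_{43}\neq0=V^0_{13}$, the rule ``some'' records the false pair
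$(1,3)$, and the rule ``every'' does not.

\section{Technical Proofs}

\subsection{Proof of Proposition~\ref{peel}}

We need two facts about $V^0$.
\begin{enumerate}
\item[(a)] If $X_l$ intervenes on no ancestor of $Y_j$, then $V^0_{lj}\neq0$ if
and only if $W_{lj}\neq0$.
\item[(b)] If $X_l$ intervenes on a parent of $Y_j$, then $V^0_{lj}\neq0$.
\end{enumerate}
In case (a), the factorization and Assumption~\ref{a:iv}(C) show that the law
of $(Y_{\an(j)},h)$ given $X=x$ does not depend on the $l$th coordinate of $x$.
Averaging \eqref{model} over this law shows that \eqref{fidelity} is constant in
that coordinate if $W_{lj}=0$, and strictly monotone otherwise. In case (b),
$V^0_{lj}=0$ would make $\E[Y_j\mid X]$ a function of $X_{-l}$, contrary to
Assumption~\ref{a:iv}(A).

Suppose that the set $T$ of remaining columns contains the ancestors of its
members, and that all deleted rows vanish on $T$. Both hold initially. By (a),
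the row of a valid instrument of $Y_k$ is nonzero at $k$, and elsewhere only at
descendants of $k$. So if $k$ is a leaf of $T$, this row has $k$ as its only
nonzero position in $T$. The smallest positive row norm is therefore one.

Conversely, let $k$ be the only nonzero position of row $l$ in $T$. By (a),
$X_l$ intervenes on some node of $T$, and row $l$ is nonzero at the earliest
such node in a causal order. That node must be $k$. By (b), $k$ has no child in
$T$. Thus the round deletes exactly the leaves of $T$, which preserves both
suppositions, and every row assigned to $k$ intervenes on $Y_k$.

A recorded pair $(k,j)$ is ancestral, since a valid instrument of $Y_k$ is among
the rows assigned to $k$. Every edge $(k,j)$ is recorded, by (b), since $j$ is
deleted before $k$. The transitive closure is therefore $\mathcal S^0$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{main}}\label{pf:main}

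Fix $j$ and drop it from the notation. Write $v^0=V^0_{\bullet j}$, $S=S_j^0$,
$K=|S|\ge1$, $\lambda=\gamma\tau\le m\tau/6$, and $R=\tau\sqrt K/2$. Condition
(2) gives $2R\le0.4\|v^0\|_2$. Hence, for $\|u-v^0\|_2\le R$,
$\Delta\in\mathcal C$, and $0\le\eta<mR/2$,
\begin{equation}\label{growth}
\loss(u+\Delta)-\loss(u)-\nabla\loss(u)^\top\Delta\le\eta\|\Delta\|_2
\quad\Longrightarrow\quad\|\Delta\|_2\le2\eta/m .
\end{equation}
Indeed, if $\|\Delta\|_2\le R$, the left side is at least $m\|\Delta\|_2^2/2$ by
Assumption~\ref{a:rsc}. If a longer $\Delta$ satisfied the hypothesis, then by
convexity so would its rescaling to length $R$. This would give $R\le2\eta/m$,
a contradiction.

Let $\mathcal E$ be the event that $\loss$ has a minimizer $\widehat v$ among
the vectors supported in $S$ (the oracle estimator) such that
\[
\|\widehat v-v^0\|_\infty\le\tau/2,\qquad
\|\nabla\loss(\widehat v)\|_\infty\le\lambda/2 .
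\]
Steps 1--3 take place on $\mathcal E$. There $\nabla_S\loss(\widehat v)=0$,
$\|\widehat v-v^0\|_2\le R$, and $|\widehat v_l|\ge2\tau$ for $l\in S$.

\medskip
{\bf Step 1 (Comparison).} We claim that, if $|B\setminus S|\le K$, then
\begin{equation}\label{key}
F_B(v)\le F_B(\widehat v)\quad\Longrightarrow\quad
\|v-\widehat v\|_2^2\le\frac{\tau^2}{9}\,|B\triangle S| .
\end{equation}
Put $\Delta=v-\widehat v$ and $J=B\cup S$. The hypothesis and the bound on the
gradient give, respectively,
\[
\loss(v)-\loss(\widehat v)
\le\lambda\|\Delta_{S\setminus B}\|_1-\lambda\|\Delta_{J^c}\|_1,
\qquad
-\nabla\loss(\widehat v)^\top\Delta
\le\tfrac\lambda2\|\Delta_{B\setminus S}\|_1+\tfrac\lambda2\|\Delta_{J^c}\|_1 .
\]
Adding them and using convexity,
\[
0\le\loss(v)-\loss(\widehat v)-\nabla\loss(\widehat v)^\top\Delta
\le\lambda\|\Delta_{B\triangle S}\|_1-\tfrac\lambda2\|\Delta_{J^c}\|_1 .
\]
Since $|J|\le2K$, this shows that $\Delta\in\mathcal C$. Now \eqref{key} follows
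from \eqref{growth} with
$\eta=\lambda\sqrt{|B\triangle S|}\le m\tau\sqrt{2K}/6<mR/2$. In particular,
$F_B$ has a nonempty compact sublevel set and attains its minimum.

\medskip
{\bf Step 2 (Termination).} Each $l\in B_t\triangle S$ has
$|v^{[t]}_l-\widehat v_l|\ge\tau$. So \eqref{key} with $B=B_{t-1}$ gives
\[
|B_t\triangle S|\le|B_{t-1}\triangle S|/9 .
\]
This applies at $t=1$ because $|B_0|\le K$, and afterwards because
$|B_t\triangle S|\le2K/9$. Hence $B_t=S$ for
$t\ge\lceil\log(2K)/\log4\rceil$, and the algorithm stops at most one iteration
later. When it stops, $B_t=B_{t-1}$, so the display forces $B_{t-1}=S$. Then
$v^{[t]}=\widehat v$ by \eqref{key}.

\medskip
{\bf Step 3 (Global optimality).} Let $\|v\|_0\le K$ and
$\loss(v)\le\loss(\widehat v)$, and take $B$ to be the support of $v$. Then
$F_B(v)=\loss(v)\le F_B(\widehat v)$. Also
$|B\triangle S|\le2|S\setminus B|$, because $|B|\le|S|$. By \eqref{key},
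\[
4\tau^2|S\setminus B|\le\|v-\widehat v\|_2^2\le\tfrac29\tau^2|S\setminus B| .
\]
Thus $|S\setminus B|=0$ and $v=\widehat v$. So $\widehat v$ is the unique global
minimizer of \eqref{l0}, and the final refit returns it unchanged.

\medskip
Lemma~\ref{oracle} below, a union bound over $j$, and Proposition~\ref{peel}
complete the proof. \hfill$\square$

\begin{lemma}[The oracle event]\label{oracle}
$\P(\mathcal E^c)\le4(qn)^{-2}$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{oracle}.}
Constants in $O(\cdot)$ depend only on $(M,m,L_1,c_0,c_1,c_2,C_1)$.
Assumptions~\ref{a:bd} and~\ref{a:sig} give $K\delta^2=O(1)$. Put
$\varepsilon=(\sqrt K+L_2K)\delta^2$. By Condition (3),
$\varepsilon\le\lambda/C\le m\tau/(6C)$. We take $C$ so large that each
$O(\varepsilon)$ term below is less than $\min(\lambda,\tau)/12$.

\emph{Linearization.} Let $H=X_S^\top DX_S/n$, so that $H\succeq mI$, and let
$G=H^{-1}X_S^\top$. Define $d=G\xi/n$, and let $w$ equal $v^0_S+d$ on $S$ and
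zero elsewhere. Let $a_l=x_l-X_S\beta_l$, with $\beta_l=GDx_l/n$, be the residual
from the $D$-weighted regression of $x_l$ on $X_S$. Note that $a_l=0$ for
$l\in S$. Taylor's theorem gives $\varphi(Xw)=\varphi(Xv^0)+DX_Sd+r$, and so
\begin{equation}\label{score}
\nabla_l\loss(w)=(x_l^\top r-a_l^\top\xi)/n,\qquad
\|r\|_\infty\le L_2\|X_Sd\|_\infty^2/2 .
\end{equation}
By Pythagoras' theorem,
$a_l^\top Da_l+n\beta_l^\top H\beta_l=x_l^\top Dx_l\le nL_1c_1^2$. Hence
$\|\beta_l\|_2\le c_1\sqrt{L_1/m}$. Since $\Var(\xi_i)\le M^2$ is proportional
to $D_{ii}$, we also get
$\Var(a_l^\top\xi)\le\Var(x_l^\top\xi)\le nM^2c_1^2$.

\emph{Concentration.} We use Bernstein's inequality
\citep[Theorem~2.10]{blm2013}: if $Z_i$ are independent and centered, with
$\sum_i\E Z_i^2\le\nu$ and $\sum_i\E|Z_i|^k\le k!\,\nu c^{k-2}/2$ for all
$k\ge3$, then $\P(|\sum_iZ_i|>\sqrt{2\nu t}+ct)\le2e^{-t}$ for $t>0$.

Suppose that $\|a\|_2\le b\sqrt n$ and $\Var(a^\top\xi)\le nM^2s^2$ with
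$0<s\le b$; the choice $s=b$ is always available. We have
$\E|\xi_i|^k\le k!M^k\,\E e^{|\xi_i|/M}\le4k!M^k$. So the inequality applies to
$Z_i=a_i\xi_i$ with $\nu=nM^2s^2$ and $c=8M(b/s)^2\|a\|_\infty$. Taking
$t=3n\delta^2$,
\begin{equation}\label{bern}
|a^\top\xi|/n\le\sqrt6\,Ms\delta+24M(b/s)^2\|a\|_\infty\delta^2
\end{equation}
except with probability $2(qn)^{-3}$. Apply this to the following $q+n$ linear
forms. The entries come from Assumption~\ref{a:bd} and the bounds just proved.
\begin{center}
\begin{tabular}{lllll}
\toprule
$a^\top\xi/n$ & $a$ & $b$ & $s$ & bound on $\|a\|_\infty$\\
\midrule
$d_l,\ l\in S$ & row $l$ of $G$ & $c_2$ & $b$ & $c_2$\\
$a_l^\top\xi/n,\ l\notin S$ & $a_l$ & $\kappa c_1$ & $c_1$ &
$c_1+c_1^2\sqrt{KL_1/m}$\\
$(X_Sd)_i,\ i\le n$ & $X_SG_{\bullet i}$ & $c_2\sqrt{c_0K}$ & $b$ & $c_1c_2K$\\
\bottomrule
\end{tabular}
\end{center}
Use Conditions (1)--(2) and $\sqrt6/8<1/3$. Except with probability
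$2(q+n)(qn)^{-3}\le4(qn)^{-2}$,
\begin{equation}\label{three}
\|d\|_\infty\le\frac\tau3+O(\varepsilon),\qquad
\max_l\frac{|a_l^\top\xi|}n\le\frac\lambda3+O(\varepsilon),\qquad
\|X_Sd\|_\infty=O(\sqrt K\delta).
\end{equation}
If only the mean is correctly specified, take $s=b=\kappa c_1$ in the second
row. The enlarged Condition (1) then gives \eqref{three} again.

\emph{Passing from $w$ to the oracle.} By \eqref{score} and \eqref{three},
\[
\|r\|_\infty=O(\varepsilon),\qquad
\|\nabla\loss(w)\|_\infty\le\frac\lambda3+O(\varepsilon),\qquad
\|\nabla_S\loss(w)\|_2\le\sqrt{c_0}\,\|r\|_\infty=O(\varepsilon).
\]
Since $\|w-v^0\|_2\le R$, we may apply \eqref{growth} with $u=w$ and
$\eta=\|\nabla_S\loss(w)\|_2<\lambda<mR/2$. It shows that every $v$ supported in
$S$ with $\loss(v)\le\loss(w)$ has $\|v-w\|_2=O(\varepsilon)$. So $\widehat v$
exists, $\|\widehat v-w\|_2=O(\varepsilon)$, and
\[
\|\nabla\loss(\widehat v)-\nabla\loss(w)\|_\infty
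\le c_1L_1\|X(\widehat v-w)\|_1/n
\le c_1L_1\sqrt{c_0}\,\|\widehat v-w\|_2=O(\varepsilon).
\]
As $1/3+2/12=1/2$, both inequalities defining $\mathcal E$ hold.
\hfill$\square$

\medskip
Remark: In a linear model with Gaussian errors, $r=0$ and \eqref{bern} holds
without its second term. Every $O(\varepsilon)$ term is then zero, so Condition
(3) is not used.

\subsection{Proof of Proposition~\ref{p:size}}

\emph{The model.} Let $N$ be a power of two, $K=N^2$, $n=N^3$, and $q=K+1$.
Split the observations into $K$ groups of size $N$. In group $g$, the first $K$
instruments equal row $g$ of a $K\times K$ Hadamard matrix whose first row and
column consist of ones. The last instrument takes the values $\pm1$ equally
often in each group. Thus $X^\top X=nI$.

There are no edges or confounders. Let $Y_2=X_q+\mathcal N(0,1)$. Let $Y_1$
follow the GLM with
\[
A(\theta)=\theta^2/2+\log\{(2+e^\theta)/3\},\qquad
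v^0=(b,1/N,\ldots,1/N,0),
\]
where $b$ is chosen below. Given its natural parameter $\theta$, $Y_1$ is the sum
of independent $\mathcal N(\theta,1)$ and
$\mathrm{Bernoulli}(e^\theta/(2+e^\theta))$ variables. We have
$1\le A''\le5/4$ and $A'''(0)=2/27$, and $A'''$ and $A''''$ are bounded. The
natural parameter in group $g\ge2$ is $\theta_g=b-1/N$.

\emph{Cancelling the bias.} Let $\psi$ be the inverse of $A'$; it is
$1$-Lipschitz. The oracle $\widehat v$ for $Y_1$ fits each group mean $\bar Y_g$
exactly, so $\widehat v_1=K^{-1}\sum_g\psi(\bar Y_g)$. Therefore
\[
\Var(\widehat v_1)\le\frac5{4n},\qquad
\E\widehat v_1=b+\frac1K\sum_g\beta(\theta_g),\qquad
\text{where }\beta(\theta)=\E_\theta\psi(\bar Y_g)-\theta .
\]
The function $\beta$ is continuous and $|\beta|<2/\sqrt N$. By the intermediate
value theorem, we can choose $|b|\le2/\sqrt N$ so that $\E\widehat v_1=0$. A
second-order expansion of $\psi$ gives, uniformly in $\theta$,
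\[
\beta(\theta)=-\frac{A'''(\theta)}{2NA''(\theta)^2}+O(N^{-3/2}).
\]
Since $\theta_g\to0$ for $g\ge2$, we get $Nb\to A'''(0)/\{2A''(0)^2\}>0$.

\emph{The assumptions.} For $Y_1$, the entries of
$(X_S^\top DX_S/n)^{-1}X_S^\top$ are $\pm1/A''(\theta_g)$. Its smallest nonzero
coefficient has order $1/N$, while $\delta^2$ has order $N^{-3}\log N$. So for
large $N$ all assumptions hold with $m=c_0=c_1=c_2=L_2=1$ and $M=L_1=C_1=2$.
Conditions (1)--(2) hold with $\gamma_j=1/6$ and the largest permitted $\tau_j$.
For $j=1$, the two sides of Condition (3) have orders $(\log N)/N$ and $1/N$.

\emph{The failure.} Let $z=\nabla_q\loss_1(\widehat v)=-x_q^\top Y_{\bullet1}/n$.
The Gaussian errors contribute to $z$ a $\mathcal N(0,1/n)$ term. This term is
independent of their group means and of the Bernoulli variables, which together
determine $\widehat v_1$ and the rest of $z$. Hence
\[
\P(\sqrt n|z|>2\mid\widehat v_1)\ge\P(|\mathcal N(0,1)|>2)>0.04 .
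\]
By Chebyshev's inequality, $\P(\sqrt n|\widehat v_1|\le1.6)>1/2$. So
$|z|>\frac54|\widehat v_1|$ with probability at least $0.02$.

On this event, form $v$ from $\widehat v$ by setting the first coordinate to
zero and the last to $-4z/5$. Then $v$ is feasible, and
$\nabla^2\loss_1\preceq\frac54I$ gives
\[
\loss_1(v)-\loss_1(\widehat v)\le\tfrac58\widehat v_1^2-\tfrac25z^2<0 .
\]
Thus every global minimizer for $Y_1$ uses $X_q$. With probability tending to
one it also uses another instrument, because it lies within
$2\|\nabla\loss_1(v^0)\|_2=O_\P(\sqrt{q/n})$ of $v^0$, and $\|v^0\|_2\to1$. By
Appendix~\ref{pf:main} applied to $j=2$, the minimizer for $Y_2$ has support
$\{q\}$ with probability tending to one. Algorithm~2 then deletes column $1$
first and records $(2,1)$, although $\mathcal S^0=\emptyset$. \hfill$\square$

\subsection{Proof of Proposition~\ref{p:dri}}

\emph{The model.} Let $X_1,X_2\in\{0,1\}$ be dependent, with all four pairs of
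values possible. Let $X_3$ be a symmetric sign and $h\sim\mathcal N(0,1)$, with
$(X_1,X_2)$, $X_3$, and $h$ independent. The confounders are $(h,0,h)$. With
$\sigma$ the logistic function and $\pi_2=\sigma(Y_1+X_2)$, set
\[
Y_1\sim\mathrm{Bernoulli}(\sigma(\omega X_1+h)),\quad
Y_2\sim\mathrm{Bernoulli}(\pi_2),\quad
Y_3\sim\mathcal N(uY_2+X_3+h,1).
\]
For $\omega>0$ and $u\neq0$, Assumption~\ref{a:iv} holds by monotonicity.

Put $\pi_1=\E[Y_1\mid X_1]$ and $e_k=Y_k-\pi_k$. Since $\pi_1=1/2$ when $X_1=0$,
the logistic regression of $Y_1$ on $X_1$ has a correctly specified mean. So does
that of $Y_2$ on $(X_2,Y_1,\widehat h_1)$. The limiting regressors take finitely
many values and are linearly independent. By consistency of logistic maximum
likelihood, $\widehat h_k\to e_k$ in probability for $k=1,2$, uniformly over the
observations.

The limiting regressors for $Y_3$ span the same space as
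$X_3,e_2,e_1,\pi_1,\pi_2$. Each of the first two is orthogonal to $h$ and to the
other four. All five are linearly independent, because $e_1\perp\pi_1$ and,
among the last three, only $\pi_2$ varies with $X_2$ for fixed $(X_1,Y_1)$.
Write the projection of $h$ on this space as $ae_1+b_1\pi_1+b_2\pi_2$.

\emph{The bias is nonzero.} The normal equation for $\pi_1$ is
$b_1\E\pi_1^2+b_2\E\pi_1\pi_2=0$, so $b_1$ and $b_2$ vanish together. Suppose
they do. Then $h-ae_1$ is orthogonal to $Y_1$ and $\pi_2$, and has mean zero
given $X$. Let
\[
f(X_1)=\E[(h-ae_1)Y_1\mid X],\qquad g(x)=\sigma(1+x)-\sigma(x).
\]
As $\pi_2=\sigma(X_2)+g(X_2)Y_1$, we obtain
$\E f(X_1)=\E[f(X_1)g(X_2)]=0$. The binary variables $X_1$ and $X_2$ are
correlated and $g(0)\neq g(1)$, so $f\equiv0$. By Gaussian integration by parts,
this says that $\rho(0)=\rho(\omega)=a$, where
\[
\rho(t)=\frac{\E\sigma'(t+h)}{\E\sigma(t+h)\,\{1-\E\sigma(t+h)\}} .
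\]
But $\rho(0)=4\E\sigma'(h)<1$. On the other hand, $\rho(t)\to1$ as $t\to\infty$,
since $e^t\E\sigma'(t+h)$ and $e^t\{1-\E\sigma(t+h)\}$ both tend to $\E e^{-h}$.
Fix $\omega$ so large that $\rho(\omega)\neq\rho(0)$. Then $b_1b_2\neq0$.

\emph{Cancelling the bias.} The numbers $a,b_1,b_2$ do not depend on $u$, so we
may take $u=-b_2$. The projection of $Y_3$ on its limiting regressors is then
\[
X_3+b_1Y_1+0\cdot Y_2+(a-b_1)e_1+ue_2 .
\]
These coefficients uniquely minimize the limiting quadratic loss, and they are
feasible for $K_3=1$, $K_3'=2$. The constrained least squares fit therefore
converges to them in probability. So do the DC iterates under any tuning with
$\gamma_3\tau_3\to0$, which WSP's Theorem~2 allows. With probability tending to
one, the second stage reports $Y_1\to Y_3$ in place of $Y_2\to Y_3$.
\hfill$\square$

\end{document}
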